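# STRATEGIC EXPERIMENTATION WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

This paper studies all the stationary Markov equilibria, symmetric or not, of the discounted two-state Brownian bandit game of Bolton and Harris (1999). Their symmetric equilibrium is shown to be the only equilibrium in continuous strategies. The set of average payoff functions generated by all $N$-player equilibria lies at a Hausdorff distance of exact order $1/N$ from a set defined by two explicit differential inequalities. The least element of that set is the limit of the symmetric equilibrium. The greatest is the exact upper bound on what any player can obtain in any Markov equilibrium with any number of players. As $N$ grows, the belief at which experimentation stops remains bounded away from zero in the symmetric equilibrium, whereas its infimum over all equilibria tends to zero at a rate that we compute.

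KEYWORDS: Strategic experimentation, asymmetric equilibrium, uniqueness, taking turns, incomplete learning.

## 1. INTRODUCTION

THIS PAPER REMOVES THE RESTRICTION to symmetric equilibria from the analysis of Bolton and Harris (1999), henceforth BH. In their game, $N$ impatient players divide their time between a safe action and a risky action whose mean payoff is either high or low. Payoffs are observed by everyone, subject to Brownian noise. The main theorem of BH is that exactly one stationary Markov equilibrium is symmetric. We ask what other stationary Markov equilibria there are, and how much they can achieve.

We first strengthen the uniqueness theorem. For every $N\ge2$, the symmetric equilibrium is the only equilibrium in which strategies are continuous in the belief (Theorem 5).

Once strategies may jump there are many equilibria, but their average payoffs admit a simple description. Let $p$ be the probability that the risky action is good. Let $g(p)$ be the opportunity cost of an experiment, $V(p)$ the average payoff net of the safe payoff, and $LV$ the shadow value of an experiment, which is a known multiple of $V''$. Consider the inequalities

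$$\inf_{n\ge1}\frac{\max\{V,(n-1)g\}}{n}\;\le\;LV\;\le\;\max\{g,0\}.$$

Our main result, Theorem 9, is that their nonnegative solutions with the natural boundary values describe the equilibrium set up to an error of order $1/N$. The average payoff function of every equilibrium is that close to a solution, and every solution is that close to the average payoff function of an equilibrium. The order $1/N$ cannot be improved.

The two extreme solutions are of particular interest (Theorem 10). The lower one is the limit of the symmetric equilibrium, which is therefore asymptotically the worst equilibrium. The upper one bounds the payoff of each individual player in every equilibrium, whatever the value of $N$. It is the least such bound, and it falls short of the full-information payoff at every interior belief.

The extremes also differ in how much is learned (Theorem 11). The cutoff at which the symmetric equilibrium stops experimenting converges to a strictly positive limit, contrary to a remark in BH. The lowest equilibrium cutoff is asymptotic to a constant times $N^{-1/\gamma}$, where $\gamma>1$ is an explicit function of the parameters. Finally, with two players we find an equilibrium that maximizes the average payoff at all priors simultaneously (Theorem 12).

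The closest earlier work is Bolton and Harris (2000), which characterizes all Markov equilibria of an undiscounted version of the game with background information. In that version incentives can be computed belief by belief, and the comparison of pure and mixed configurations that underlies our left-hand inequality goes back to that analysis. With discounting, each player's incentive depends on her own continuation payoff, so that roles assigned at one belief affect incentives at all others. Rapid alternation over the state space appears as a model of randomization in Bolton and Harris (1993).[^1] Our construction combines this idea with the chattering method of control theory (Warga (1972)).

Keller, Rady, and Cripps (2005) and Keller and Rady (2010) construct equilibria with exponential and Poisson bandits in which players take turns and do better than in the symmetric equilibrium. The second paper suggests that no equilibrium is uniformly best in the Poisson model. Keller and Rady (2020) extend the undiscounted symmetric equilibrium to Lévy payoffs and many states, and point out that asymmetric equilibria of the undiscounted Brownian game require discontinuous strategies. Hörner, Klein, and Rady (2022) show that efficiency is attainable in the frequent-action limit if the Markov restriction is dropped. We know of no earlier description of the set of Markov equilibrium payoffs of the discounted Brownian game.

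Section 2 sets out the game, and Section 3 derives bounds that every equilibrium obeys. Section 4 proves the uniqueness theorem. Section 5 constructs asymmetric equilibria, Section 6 characterizes the set of average payoffs, and Section 7 examines the best and worst equilibria.

[^1]: We rely for this on the abstract of Bolton and Harris (1996). We have not been able to consult the full text of either working paper.

## 2. THE GAME

There are $N\ge2$ risk-neutral players with discount rate $r>0$. If player $i$ gives a fraction $\alpha_i$ of her time to the risky action, her payoff increments from the safe and risky actions are

$$(1-\alpha_i)s\,dt+(1-\alpha_i)^{1/2}\sigma\,dZ_i^0\qquad\text{and}\qquad\alpha_i\mu\,dt+\alpha_i^{1/2}\sigma\,dZ_i^1 .$$

Here $\mu\in\{l,h\}$ is unknown, $l<s<h$, $\sigma>0$, and the $Z$'s are independent Wiener processes. Actions and payoffs are public. The common belief $p$ that $\mu=h$ is a martingale with variance $(\sum_i\alpha_i)(p(1-p)(h-l)/\sigma)^2$ per unit of time (BH, Lemma 1).

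Put

$$b=\frac{s-l}{h-l},\qquad g(p)=(h-l)(b-p),\qquad\theta=\frac{(h-l)^2}{2r\sigma^2},\qquad a(p)=\theta p^2(1-p)^2,$$

and write $Lv=av''$ and $g^+=\max\{g,0\}$. Payoffs are expressed in flow units and net of $s$. The full-information payoff is then $p(h-s)$, and

$$g(p)+p(h-s)=(1-p)(s-l).\tag{1}$$

A strategy is a Lebesgue measurable map $\xi_i:[0,1]\to[0,1]$. Strategies that agree almost everywhere are identified, and a strategy is continuous if it has a continuous version. We write $K=\sum_j\xi_j$ and $K_{-i}=K-\xi_i$. Relations involving strategies or second derivatives are understood to hold almost everywhere.

**DEFINITION 1:** A strategy profile is an *equilibrium* if there are functions $v_i$ with absolutely continuous derivatives on $[0,1]$, with $v_i(0)=0$ and $v_i(1)=h-s$, such that

$$v_i=\max_{\alpha\in[0,1]}\big\{(\alpha+K_{-i})Lv_i-\alpha g\big\}\tag{2}$$

and the maximum is attained at $\alpha=\xi_i$.

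By Lemmas 3 and 4 of BH, this says that the strategies are mutual best responses and that $v_i$ is the payoff of player $i$. We use two further sets of results from BH.

* Each $v_i$ is convex, is at least $\max\{0,-g\}$, and is at least the payoff of a single agent, which exceeds $-g$ on $(0,1)$ (Lemmas 6 and 7 and Section 5.1).
* There is exactly one symmetric equilibrium. If $v$ is its payoff, its strategy is $\min\{1,v/((N-1)g)\}$ for $p<b$ and $1$ for $p\ge b$ (Theorems 9 and 11).

Let $\mathscr C$ be the set of convex functions $v:[0,1]\to[0,\infty)$ with absolutely continuous derivative such that $v(0)=0$ and $v(1)=h-s$. Equilibrium payoffs belong to $\mathscr C$. Every $v\in\mathscr C$ is nondecreasing and at most $p(h-s)$. We use the supremum norm throughout.

We shall often use the *maximum principle*: a continuous function on $[0,1]$ that is nonpositive at both ends, and convex on each interval on which it is positive, is nonpositive everywhere. Applied to $X-Y$, it yields the *comparison principle*. That is, suppose that $X,Y\in\mathscr C$, that $H(p,v)$ is nondecreasing in $v$, that $LX\ge H(p,X)$ on $\{X>0\}$, and that $LY\le H(p,Y)$ on $(0,1)$. Then $X\le Y$.

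Lastly, let $\gamma_n>1$ solve $n\theta\gamma_n(\gamma_n-1)=1$. The solutions of $nLz=z$ are spanned by

$$z_n^+(p)=p^{\gamma_n}(1-p)^{1-\gamma_n}\qquad\text{and}\qquad z_n^-(p)=p^{1-\gamma_n}(1-p)^{\gamma_n}.$$

## 3. BEST RESPONSES

### 3.1. *The Equilibrium Conditions*

We begin with a version of Theorem 8 of BH that keeps track of indifference.

**LEMMA 2:** *A profile $(\xi_i)$ is an equilibrium with payoffs $v_i\in\mathscr C$ iff, for every $i$, we have $\xi_i=1$ on $(b,1)$,*

$$K\,Lv_i=v_i+\xi_ig\quad\text{on }(0,1),\tag{3}$$

*and*

$$\xi_i>0\Rightarrow v_i\ge K_{-i}\,g,\qquad\xi_i<1\Rightarrow v_i\le K_{-i}\,g\quad\text{on }(0,b).\tag{4}$$

PROOF: Definition 1 amounts to (3) together with the requirement that $\xi_i$ maximize $\alpha(Lv_i-g)$. On $(b,1)$ we have $Lv_i\ge0>g$, so this requirement is $\xi_i=1$. On $(0,b)$, equation (3) can be written

$$K(Lv_i-g)=v_i-K_{-i}\,g.\tag{5}$$

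The requirement is therefore equivalent to (4) where $K>0$. Where $K=0$, (3) gives $v_i=0$. Then (4) holds, and $\xi_i=0$ is optimal because $Lv_i=0$ almost everywhere on $\{v_i=0\}$. *Q.E.D.*

Let $V=\frac1N\sum_iv_i$ and $v_{\max}=\max_iv_i$.

**LEMMA 3:** *In any equilibrium, each $v_i$ vanishes exactly on an interval $[0,c_i]$ with $c_i<b$. The cutoff $c=\min_ic_i$ is positive, $K=0$ on $(0,c)$, and on $(c,1)$ we have $K>0$ and*

$$LV=\frac gN+\frac VK.\tag{6}$$

PROOF: The zero set is an interval by convexity. If $v_i(b)=0$, then $v_i'(b)=0$, contrary to $v_i\ge-g$. Averaging (3) gives $K\,LV=V+Kg/N$, from which the statements about $K$ and (6) follow. Finally, $V''\ge g/(Na)$ on $(c,b)$ and $g/a$ is not integrable at $0$. Hence $c>0$. *Q.E.D.*

### 3.2. *Bounds on Experimentation*

For $v\ge0$, put

$$Q_n(p,v)=\frac{\max\{v,(n-1)g(p)\}}{n},\qquad F_N=\min_{1\le n\le N}Q_n,\qquad F=\inf_{n\ge1}Q_n .$$

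If exactly $n$ players are active and all have payoff $v$, then $Q_n$ is the smallest value of $v/K$ that (4) permits.

These functions are nondecreasing and 1-Lipschitz in $v$, and $0\le F\le\min\{v,g^+\}$. For $p<b$ they have the following properties.

* If $(k-1)g<v\le kg$ for an integer $k\ge1$, then $F=\min\{Q_k,Q_{k+1}\}$, and $F_N=F$ if $k\le N-1$.
* If $v\ge(N-1)g$, then $F_N=Q_N$.
* If $v\le g/2$, then $F=F_N=v$. If $v\ge g/2$, then $F\ge g/2$.

For all $p$ we also have

$$F\le F_N\le F+\frac vN,\tag{7}$$

because $Q_N\le Q_n+v/N$ whenever $n>N$.

**LEMMA 4:** *In any equilibrium:*

*(i) $v_{\max}/K\ge F(p,v_{\max})$ on $(c,b)$;*

*(ii) $v_{\max}\le V+(s-l)/N$ on $[0,1]$;*

*(iii) $\displaystyle F(p,V)-\frac{s-l}{N}\mathbf 1_{\{p<b\}}\;\le\;LV\;\le\;g^++\frac{(1-p)(s-l)}{N}$ on $(0,1)$.*

Part (i) limits total experimentation in terms of the highest payoff. Part (ii) shows that nobody can be far above the average, and it implies that $\frac1N\sum_i|v_i-V|\le2(s-l)/N$.

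PROOF: (i) Suppose that $n$ players have $\xi_i>0$. Summing (4) over them gives $nv_{\max}\ge(n-1)Kg$. Also $K\le n$. Hence $v_{\max}/K\ge Q_n(p,v_{\max})$.

(ii) Let $d=v_i-V$. Then $d=0$ on $[0,c]$ and $NLd=d$ on $(b,1)$. On $(c,b)$,

$$K\,Ld=d+(\xi_i-K/N)g\ge d-Kg/N.$$

There, some player $j$ is active, so $Kg\le v_j+g\le s-l$ by (4) and (1). Thus $d-(s-l)/N$ is convex where it is positive, and the maximum principle applies.

(iii) On $(0,c)$, $LV=0=F(p,0)$. On $(b,1)$, $LV=(V+g)/N$, which lies between $0$ and $(1-p)(s-l)/N$. It remains to consider $(c,b)$.

If $K\le1$, then $V/K\ge V\ge F(p,V)$. If $K>1$, then (i) and (ii) give $V/K\ge F(p,V)-(s-l)/N$. The lower bound follows from (6).

For the upper bound, note that players with $\xi_i<1$ have $v_i\le Kg$. At most $K$ players have $\xi_i=1$, and each of these has $v_i\le p(h-s)$. Hence $NV\le NKg+Kp(h-s)$, and (6) and (1) complete the proof. *Q.E.D.*

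## 4. CONTINUOUS EQUILIBRIA: UNIQUENESS

**THEOREM 5:** *For every $N\ge2$, the symmetric equilibrium is the only equilibrium in continuous strategies.*

The idea is that a player can enter or leave the group of experimenters continuously only at a belief at which her payoff equals the total cost $Kg$ of current experimentation. The indifference of the active players makes this cost more convex than any payoff, so no such belief exists while everybody is below full effort. The group is then fixed, and we show that it must contain everybody.

PROOF: The symmetric equilibrium is continuous by the formula in Section 2. Conversely, take an equilibrium in continuous strategies. The set on which (4) fails is open and null, so (4) holds at every point of $(0,b)$. In particular, $K>0$ at every point of $(c,b)$. By (3) and continuity, $\xi_i=0$ on $[0,c_i]$.

*Step 1: $c_j=c$ for every $j$.* Suppose that $c_j>c$. At $c_j$ we have $v_j=0<K_{-j}g$. Near $c_j$, therefore, $\xi_j=0$ and $Lv_j=v_j/K$, with $K$ bounded away from zero. Since $v_j(c_j)=v_j'(c_j)=0$, uniqueness for linear equations makes $v_j$ vanish in a neighborhood of $c_j$. This is a contradiction.

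Let $q$ be the first belief at which some $\xi_i$ equals $1$. Then $q>c$. Also $q<b$, since (4) forces $\xi_i=1$ wherever $v_i>(N-1)g$. On $(c,q)$, put

$$y=Kg,\qquad e_i=y-v_i,\qquad M(p)=\{i:\xi_i(p)>0\}.$$

Condition (4) says that $e_i\ge\xi_ig$, with equality for $i\in M(p)$. By (5), $Lv_i\le g$, again with equality for $i\in M(p)$. Summing over $M(p)$ gives $y=\sum_{i\in M(p)}e_i$, or

$$(|M(p)|-1)\,y=\sum_{i\in M(p)}v_i>0.$$

Hence $|M(p)|\ge2$ and $y(p)=y_{M(p)}(p)$, where $y_M=\sum_{i\in M}v_i/(|M|-1)$.

*Step 2: $y'$ exists and is Lipschitz on $(c,q)$.* Fix $p_0\in(c,q)$. Let $M_0=M(p_0)$ and $Z=\{i\notin M_0:e_i(p_0)=0\}$. By continuity, $M_0\subseteq M(p)\subseteq M_0\cup Z$ for $p$ near $p_0$. For such $p$ we have $y\ge\sum_{i\in M_0}e_i$, that is, $y\le y_{M_0}$.

If $i\in Z$, then $v_i\le y\le y_{M_0}$ near $p_0$, with equality at $p_0$. So $v_i-y_{M_0}$ and its derivative vanish at $p_0$. For $M_0\subseteq M\subseteq M_0\cup Z$, the identity

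$$(|M|-1)(y_M-y_{M_0})=\sum_{i\in M\setminus M_0}(v_i-y_{M_0})$$

then shows that $y_M$ and $y_{M_0}$ have the same value and derivative at $p_0$.

It follows that $y$ is differentiable at $p_0$, and that $y'(p_0)=y'_{M(p)}(p_0)$ for all $p$ near $p_0$. Since $0\le Lv_i\le g$, the functions $y_M'$ have a common Lipschitz constant $\Lambda$ on $[c,q]$. Hence

$$|y'(p)-y'(p_0)|=|y'_{M(p)}(p)-y'_{M(p)}(p_0)|\le\Lambda|p-p_0|$$

for $p$ near $p_0$. As $p_0$ is arbitrary, $y'$ is $\Lambda$-Lipschitz.

*Step 3: $M(p)$ is constant.* On the set $\{M(p)=M\}$ we have $y'=y_M'$, and so almost everywhere on it

$$Ly=\frac{|M|}{|M|-1}\,g>g\ge Lv_j\qquad\text{for all }j.$$

Each $e_j$ is thus strictly convex. It is also nonnegative and tends to zero at $c$, so it is positive on $(c,q)$. The continuous function $\xi_jg$ equals either $0$ or $e_j$ at each point. It is therefore either always zero or always positive on $(c,q)$.

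*Step 4: $M$ contains every player.* Let $n=|M|$. The members of $M$ share the payoff $x$ determined by $Lx=g$ and $x(c)=x'(c)=0$, and $K=nx/((n-1)g)$. Suppose that $j\notin M$. Then

$$Lv_j=\frac{v_j}{K}=\frac{n-1}{n}\,\frac{v_j}{x}\,Lx .$$

Since $Lv_j\le g$, we have $v_j\le x$ on $(c,q)$. Moreover, if $v_j\le\kappa x$ there, then integrating twice from $c$ gives $v_j\le\frac{n-1}{n}\kappa x$. Iteration yields $v_j=0$ on $(c,q)$, contrary to Step 1.

All players therefore use $\xi_i=x/((N-1)g)$ on $(c,q)$, and $v_i(q)=(N-1)g(q)$. Beyond $q$ we have $v_i>(N-1)g$, so $\xi_i=1$. The equilibrium is symmetric. *Q.E.D.*

## 5. ASYMMETRIC EQUILIBRIA: EXISTENCE

### 5.1. *The Averaged Problem*

A *plan* is a measurable function $\lambda:[0,1]\to[0,1]$. It is to be read as the proportion of beliefs near $p$ at which experimentation is assigned to a group of the most productive size. At the remaining beliefs all players share it. Accordingly, let

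$$H_{N,\lambda}=\frac gN+\lambda F_N+(1-\lambda)Q_N .$$

**LEMMA 6:** *For each plan $\lambda$, there is a unique pair $c_{N,\lambda}\in(0,b)$ and $V_{N,\lambda}\in\mathscr C$ such that $V_{N,\lambda}=0$ on $[0,c_{N,\lambda}]$ and $LV_{N,\lambda}=H_{N,\lambda}(p,V_{N,\lambda})$ on $(c_{N,\lambda},1)$. Moreover, $V_{N,\lambda}\ge-g$.*

PROOF: On $(b,1)$ the equation reads $NL(V+g)=V+g$. Its solutions with $V(1)=h-s$ are

$$V=-g+V(b)\,z_N^-/z_N^-(b).\tag{8}$$

A function $y$ on $[0,b]$ is continued smoothly by (8) iff

$$T(y):=y'(b)+\omega\,y(b)-(h-l)=0,\qquad\omega=-\frac{(z_N^-)'(b)}{z_N^-(b)}>0 .$$

For later use we treat a slightly more general equation on $(0,b)$. Call $H(p,v)$ *admissible* if it is measurable in $p$, Lipschitz in $v$ uniformly in $p$, and satisfies $g/N\le H\le g+v$. For $t\in(0,b)$, let $y_t$ be the $C^1$ function that vanishes on $[0,t]$ and solves $Ly=H(p,y)$ on $(t,b)$. It is convex, and it depends continuously on $t$ in $C^1[0,b]$.

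Since $y_t'(b)\ge\int_t^bg/(Na)$, we have $T(y_t)\to\infty$ as $t\downarrow0$. By Gronwall's inequality, $T(y_t)\to-(h-l)$ as $t\uparrow b$. Both limits are uniform over admissible $H$. Hence $T(y_t)$ has a root, and all roots lie in a compact subset of $(0,b)$ that does not depend on $H$.

Suppose in addition that $H$ is nondecreasing in $v$, and let $t<t'$. Then $y_t-y_{t'}$ has positive value and slope at $t'$, and it is convex for as long as it is positive. So $T(y_t)$ is strictly decreasing in $t$, and the root is unique. Taking $H=H_{N,\lambda}$ proves the lemma. *Q.E.D.*

Wherever the players have a common payoff $y>0$ with $Ly=g/N+Q_N(p,y)$ and $p<b$, the common action $\min\{1,y/((N-1)g)\}$ satisfies (3) and (4). We call this *symmetric play*. In particular, $V_{N,0}$ is the payoff of the symmetric equilibrium.

### 5.2. *Taking Turns*

**THEOREM 7:** *For every $N\ge2$, every plan $\lambda$ and every $\varepsilon>0$, there is an equilibrium with $\|v_i-V_{N,\lambda}\|<\varepsilon$ for all $i$ and with cutoff within $\varepsilon$ of $c_{N,\lambda}$.*

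Rapid rotation of roles makes the payoffs nearly equal. This is not enough for an exact equilibrium, because all $N$ payoffs must meet the boundary condition at $p=1$ and the cutoff supplies only one free parameter. We therefore reserve a short interval on which the remaining differences are removed exactly.

The tool is the following theorem of Dvoretzky, Wald, and Wolfowitz (1951). Let $f_1,\dots,f_N\ge0$ be measurable functions on an interval with $\sum_if_i=1$, and let finitely many integrable functions $\phi_k$ be given. Then there is a measurable partition $E_1,\dots,E_N$ of the interval with $\int_{E_i}\phi_k=\int f_i\phi_k$ for all $i$ and $k$.

PROOF: Write $V=V_{N,\lambda}$ and $c=c_{N,\lambda}$. The function $\beta=V/g$ increases strictly from $0$ to $\infty$ on $[c,b)$. Let $\bar c$ be the point at which it equals $N-1$.

*Step 1: We may assume that $\lambda$ vanishes outside a compact set $J\subset(c,\bar c)$ on which $\beta$ takes no integer value.* Let $\chi_\delta:[0,\infty)\to[0,1]$ be a Lipschitz function that vanishes on $[N-1,\infty)$ and within $\delta$ of every integer. Let it equal $1$ at the points of $[0,N-1]$ that are at least $2\delta$ from every integer. Put

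$$H^\delta(p,v)=\frac gN+Q_N+\lambda\,\chi_\delta(v/g)\,(F_N-Q_N).$$

This function is admissible, because $|F_N-Q_N|\le g$. Choose a root $t_\delta$ as in the proof of Lemma 6, and let $y^\delta$ be the associated solution. Then $y^\delta=V_{N,\lambda^\delta}$ on $[0,b]$, where $\lambda^\delta=\lambda\chi_\delta(y^\delta/g)$ on $(t_\delta,b)$ and $\lambda^\delta=0$ elsewhere. The plan $\lambda^\delta$ has the required property relative to $V_{N,\lambda^\delta}$.

Let $\delta\to0$. Along a subsequence, $t_\delta\to t\in(0,b)$ and $y^\delta\to y$ in $C^1[0,b]$. Since $Ly\ge g/N$ on $(t,b)$, the ratio $y/g$ is strictly increasing there, and it lies in $\{1,\dots,N-1\}$ at only finitely many points. Also $F_N=Q_N$ when $v\ge(N-1)g$. Hence $H^\delta(p,y^\delta)\to H_{N,\lambda}(p,y)$ boundedly and almost everywhere on $(t,b)$. By the uniqueness in Lemma 6, $t=c$ and $y=V$. In view of (8), it suffices to prove the theorem for the plans $\lambda^\delta$.

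*Step 2: Regimes.* Given a group $M$ of $n$ players, we define two rules that assign actions to a belief $p<b$ and a payoff vector $v$.

* In the *pure regime*, $\xi_i=1$ for $i\in M$, so that $K=n$.
* In the *mixed regime*, which requires $n\ge2$, $K=\sum_{j\in M}v_j/((n-1)g)$ and $\xi_i=K-v_i/g$ for $i\in M$.

In both regimes $\xi_i=0$ for $i\notin M$. Call a regime *valid* at $(p,v)$ if its actions lie in $[0,1]$ and satisfy (4).

Consider a diagonal point $v=(x,\dots,x)$. If $n-1<x/g<n$, the pure regime is valid in a neighborhood of $(p,v)$. If $0<x/g<n-1$, the mixed regime is valid in a neighborhood. Indeed, its members satisfy (4) with equality by construction, while at the diagonal point $\xi_i=x/((n-1)g)\in(0,1)$ and $x<Kg$. In both cases $x/K=Q_n(p,x)$.

For $p\in J$, let $k=\lceil\beta(p)\rceil\le N-1$. Choose $n(p)\in\{k,k+1\}$ measurably so that $Q_{n(p)}(p,V(p))=F_N(p,V(p))$. Groups of size $n(p)$ will use the pure regime if $n(p)=k$, and the mixed regime if $n(p)=k+1$. Off $J$, put $n(p)=N$.

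Choose $c<q_0<q_1<q_2<\bar c$ such that $J\subset(q_0,q_1)$ and $\beta>N-2$ on $[q_1,q_2]$. By compactness there is a tube

$$\mathscr D=\{(p,v):p\in[q_0,q_2],\ \max_i|v_i-V(p)|\le\rho\},\qquad\rho>0,$$

in which payoffs are positive and the following regimes are valid:

* the mixed regime with all $N$ players, throughout;
* the regimes just chosen, for $p\in J$;
* the pure regimes with $N-1$ members, for $p\in[q_1,q_2]$.

We may also take $K$ to be bounded away from zero in these regimes. In each of them, (3) is then a system $Lv_i=(v_i+\xi_ig)/K$ whose right side is bounded and Lipschitz in $v$ on $\mathscr D$. We extend the right side outside the tube so as to retain these two properties.

*Step 3: Rotation.* Let $y_t$ be the solutions associated with the admissible, nondecreasing function

$$\tilde H=\frac gN+\lambda Q_{n(p)}+(1-\lambda)Q_N .$$

Then $y_c=V$ on $[0,b]$. Choose $t_-<c<t_+<q_0$ so close to $c$ that, for $t\in[t_-,t_+]$, the distance $|t-c|$ and the $C^1$ distance from $y_t$ to $V$ are small relative to $\rho$ and $\varepsilon$. We have $T(y_{t_-})>0>T(y_{t_+})$.

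Fix $t\in[t_-,t_+]$ and a large integer $j$. Nobody experiments on $[0,t]$. Play is symmetric on $[t,q_0]$, with payoff $y_t$. On $[q_0,q_1]$, let $\{jp\}$ denote the fractional part of $jp$. If

$$\frac{(i-1)\lambda(p)}N\le\{jp\}<\frac{i\lambda(p)}N,\qquad i\in\{1,\dots,N\},\tag{9}$$

use the group $\{i,\dots,i+n(p)-1\}$, counted modulo $N$. If $\{jp\}\ge\lambda(p)$, use the mixed regime with all players. Solve (3) forward from $q_0$.

As $j\to\infty$, the indicator of (9) converges weak-$*$ to $\lambda/N$. This is the usual averaging of periodic functions when $\lambda$ takes finitely many values. It follows in general by bounding $\lambda$ above and below by such functions. By the Arzelà–Ascoli theorem and uniqueness for Lipschitz systems, the solutions converge in $C^1[q_0,q_1]$, uniformly in $t$, to the solution of the system whose right side is averaged with these weights.

Each player belongs to $n(p)$ of the $N$ groups. At a diagonal point, therefore, the mean over the groups of $(v_i+\xi_ig)/K$ is $g/N+Q_{n(p)}$. So the solution of the averaged system is $(y_t,\dots,y_t)$. In particular, for large $j$ the payoffs stay in $\mathscr D$.

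*Step 4: Removing the differences.* Fix a small $\eta\in(0,q_2-q_1)$. On $[q_1,q_1+\eta]$, use the pure regimes with $N-1$ members, letting player $i$ rest on the set $E_i$ of a partition. Whatever the partition, the average payoff $y$ solves $Ly=g/N+y/(N-1)$, and $d_i=v_i-y$ solves

$$(N-1)Ld_i=d_i+(1/N-\mathbf 1_{E_i})g .$$

Let $\psi_1=z_{N-1}^+$, $\psi_2=z_{N-1}^-$ and $d\nu=g\,dp/((N-1)a)$. Integrating the derivative of $d_i'\psi_k-d_i\psi_k'$, we see that $d_i$ and $d_i'$ vanish at $q_1+\eta$ iff

$$\int_{q_1}^{q_1+\eta}(\mathbf 1_{E_i}-1/N)\,\psi_k\,d\nu=(d_i'\psi_k-d_i\psi_k')(q_1),\qquad k=1,2.\tag{10}$$

The Gram matrix of $\psi_1$ and $\psi_2$ in $L^2(\nu)$ on this interval is nonsingular. There is thus a unique function $f_i=1/N+\alpha_{i1}\psi_1+\alpha_{i2}\psi_2$ that satisfies (10) in place of $\mathbf 1_{E_i}$. The right sides of (10) sum to zero over $i$, so $\sum_if_i=1$. They also tend to zero uniformly in $t$ as $j\to\infty$, so $f_i\ge0$ for large $j$. The theorem of Dvoretzky, Wald, and Wolfowitz now supplies a partition that satisfies (10).

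Second derivatives on this interval are bounded independently of the partition. The payoffs therefore remain in $\mathscr D$ if $\eta$ is small and $j$ is large. From $q_1+\eta$ to $b$, let play be symmetric.

*Step 5: The boundary condition.* Let $\tilde y_t$ be the resulting average payoff on $[0,b]$. It does not depend on the partition. For fixed $\eta$ and $j$, it depends continuously on $t$ in $C^1[0,b]$. If we let $j\to\infty$ and then $\eta\to0$, then $\tilde y_t-y_t\to0$ in $C^1[0,b]$, and each $v_i-y_t\to0$ uniformly on $[0,b]$. Both limits are uniform in $t$.

For suitable $\eta$ and $j$, therefore, $T(\tilde y_{t_-})>0>T(\tilde y_{t_+})$. Choose $t$ with $T(\tilde y_t)=0$. Continue the common payoff by (8), with $\xi_i=1$ on $[b,1]$. The payoffs belong to $\mathscr C$, and all the conditions of Lemma 2 hold. The cutoff is $t$, and the required approximation holds on $[0,b]$ and hence, by (8), on $[0,1]$. *Q.E.D.*

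## 6. ASYMMETRIC EQUILIBRIA: CHARACTERIZATION

Let $\mathscr E_N$ be the set of average payoff functions of all equilibria of the $N$-player game, and let

$$\mathscr V=\{V\in\mathscr C:\ F(p,V)\le LV\le g^+\text{ on }(0,1)\}.$$

We compare these sets by means of a stability estimate. For a plan $\lambda$, put $H_\lambda=\lambda F+(1-\lambda)g^+$. Say that $X\in\mathscr C$ is an *$\varepsilon$-solution for $\lambda$* if

$$|LX-H_\lambda(p,X)|\le\varepsilon(1-p)\quad\text{on }\{X>0\}.$$

Since $H_\lambda\ge0$, such a function satisfies $LX\le H_\lambda(p,X)+\varepsilon(1-p)$ on all of $(0,1)$.

**LEMMA 8:** *Let $\varepsilon\ge0$. Any two $\varepsilon$-solutions $X$ and $Y$ for the same plan satisfy $\|X-Y\|\le C_0\varepsilon$, where*

$$C_0=\frac{12(1-b)}b+3+\frac3\theta\log\frac2b .$$

The difficulty is that $1/a$ is singular at $p=0$, so a small error in the equation could have a large effect there. The proof exploits the fact that, at low beliefs, $H_\lambda$ is either large or steep in $v$, whatever the plan.

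PROOF: Let $\delta=12\varepsilon/(s-l)$, and note that $\delta(h-s)=12\varepsilon(1-b)/b$. If $\delta>1$, the claim follows from $\|X-Y\|\le h-s$. Suppose then that $\delta\le1$. Put

$$B(p)=\int_{b/2}^1\min\{p,q\}\,(1-\max\{p,q\})\,\frac{1-q}{a(q)}\,dq .$$

Then $0\le B\le\theta^{-1}\log(2/b)$ and $LB=-(1-p)\mathbf 1_{\{p>b/2\}}$. Consider

$$D=X-Y-\delta(h-s-X)-3\varepsilon(1+B).$$

Where $D>0$, we have $X>Y+3\varepsilon$, and in particular $X>0$. There,

$$LD\ge S-3\varepsilon(1-p)\mathbf 1_{\{p\le b/2\}},\qquad S=\delta H_\lambda(p,X)+H_\lambda(p,X)-H_\lambda(p,Y)\ge0 .$$

Suppose that $p\le b/2$, so that $\delta g/2\ge3\varepsilon$. If $X\ge g/2$, then $H_\lambda(p,X)\ge g/2$ and $S\ge3\varepsilon$. If $X<g/2$, then $F(p,X)-F(p,Y)=X-Y$, and

$$S\ge(1-\lambda)\delta g+\lambda(X-Y)\ge3\varepsilon .$$

Hence $D$ is convex where it is positive, and the maximum principle gives $D\le0$. Thus $X-Y\le C_0\varepsilon$. Interchanging $X$ and $Y$ completes the proof. *Q.E.D.*

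We can now state the main result. Let $C=C_0(s-l)/(1-b)$.

**THEOREM 9:** *There is a constant $C'>0$, independent of $N$, such that for every $N\ge2$ the Hausdorff distance between $\mathscr E_N$ and $\mathscr V$ in the supremum norm satisfies*

$$\frac{C'}N\;\le\;d_H(\mathscr E_N,\mathscr V)\;\le\;\frac CN .$$

PROOF: Put $\varepsilon_N=(s-l)/((1-b)N)$. We first show that $V_{N,\lambda}$ is an $\varepsilon_N$-solution for $\lambda$. We have

$$H_{N,\lambda}-H_\lambda=\frac gN+\lambda(F_N-F)+(1-\lambda)(Q_N-g^+).$$

For $p\ge b$ this equals $(g+v)/N$. For $p<b$ it lies between $0$ and $(g+v)/N$, by (7) and because $-g/N\le Q_N-g\le v/N$. Using (1) and $V_{N,\lambda}\ge-g$, we obtain

$$0\le LV_{N,\lambda}-H_\lambda(p,V_{N,\lambda})\le\frac{(1-p)(s-l)}N\quad\text{on }\{V_{N,\lambda}>0\}.\tag{11}$$

By Lemma 8, the functions $V_{N,\lambda}$ converge uniformly as $N\to\infty$ to a convex function $V_\lambda\ge\max\{0,-g\}$. Since $LV_{N,\lambda}$ is uniformly bounded, $V_\lambda'$ is locally Lipschitz on $(0,1)$. Passing to the limit in (11) gives $LV_\lambda=H_\lambda(p,V_\lambda)$ on $\{V_\lambda>0\}$. In particular, $V_\lambda$ is affine on $[b,1]$, and so belongs to $\mathscr C$. It is therefore a $0$-solution for $\lambda$, and by Lemma 8 it is the only one.

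Every $0$-solution lies in $\mathscr V$, because $F(p,0)=0$. Conversely, if $V\in\mathscr V$, then $LV$ is a measurable convex combination of $F(p,V)$ and $g^+$. Hence $\mathscr V$ is precisely the set of the functions $V_\lambda$.

Now $\|V_\lambda-V_{N,\lambda}\|\le C_0\varepsilon_N=C/N$, and $V_{N,\lambda}$ lies in the closure of $\mathscr E_N$ by Theorem 7. So every element of $\mathscr V$ is at distance at most $C/N$ from $\mathscr E_N$.

In the other direction, let $V\in\mathscr E_N$. Choose $\lambda(p)$ so that $H_\lambda(p,V(p))$ is the point of $[F(p,V(p)),g^+(p)]$ nearest to $LV(p)$. By Lemma 4(iii), $V$ is an $\varepsilon_N$-solution for $\lambda$. Hence $\|V-V_\lambda\|\le C/N$.

For the lower bound, note that every element of $\mathscr V$ is affine on $[b,1]$. On the other hand, $V\in\mathscr E_N$ satisfies $LV=(V+g)/N$ there. Since $V$ is at least the single-agent payoff, $V+g$ is bounded away from zero on $[b,(1+b)/2]$, uniformly in $N$. On this interval $V''$ is thus at least a positive constant times $1/N$. So is the distance from $V$ to any affine function. *Q.E.D.*

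## 7. ASYMMETRIC EQUILIBRIA: COMPARATIVE STATICS

### 7.1. *The Best and Worst Payoffs*

Let $w$ and $W$ be the functions $V_\lambda$ for $\lambda\equiv0$ and $\lambda\equiv1$ respectively. Let $R>1$ solve $R-1-\log R=\theta$, and define $c_\#\in(0,b)$ by

$$\frac{c_\#}{1-c_\#}=\frac1R\,\frac b{1-b}.$$

**THEOREM 10:** *(i) $w$ vanishes on $[0,c_\#]$, and $w(p)=\int_{c_\#}^p(p-q)g^+(q)/a(q)\,dq$ for $p\ge c_\#$. The function $W$ is the unique solution in $\mathscr C$ of $LW=F(p,W)$. On $(0,1)$, $w<W<p(h-s)$.*

*(ii) For each $p$, $\{V(p):V\in\mathscr V\}=[w(p),W(p)]$.*

*(iii) Every $N$-player equilibrium has $V\ge w-C/N$, and the symmetric equilibrium has $V\le w$.*

*(iv) For each $p$, $W(p)$ is the supremum of $v_i(p)$ over all $N\ge2$, all equilibria and all players.*

By (iii), no equilibrium is worse on average than the symmetric one by more than $C/N$. Parts (i) and (iv) extend Theorem 12(iii) of BH, which keeps the symmetric payoff away from the full-information payoff, to every player in every equilibrium. They also identify the exact size of the gap.

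PROOF: (i) The function $w$ vanishes on some interval $[0,c]$ and solves $Lw=g^+$ beyond it. Here $c>0$, because $g/a$ is not integrable at $0$. Taylor's formula gives the stated integral, with $c$ in place of $c_\#$. The condition $w(1)=h-s$ then requires $c<b$ and

$$\theta(1-b)=\int_c^b\frac{b-q}{q^2(1-q)}\,dq=(1-b)\big(R_c-1-\log R_c\big),\qquad R_c=\frac{b(1-c)}{c(1-b)} .$$

Hence $c=c_\#$.

Since $F(p,0)=0$, the $0$-solutions for $\lambda\equiv1$ are the functions in $\mathscr C$ that solve $LW=F(p,W)$ on all of $(0,1)$. If $W$ vanished at an interior point, so would $W'$, and uniqueness for Lipschitz equations would give $W\equiv0$. So $W>0$ on $(0,1]$. On $[c_\#,1]$, the difference $W-w$ is concave, positive at $c_\#$ and zero at $1$. Thus $W>w$ on $(0,1)$. Finally, $W$ is convex and not affine, so $W<p(h-s)$ on $(0,1)$.

(ii) The comparison principle gives $w\le V\le W$ for all $V\in\mathscr V$. If $\lambda$ and $\lambda'$ are constant plans, then $V_{\lambda'}$ is an $\varepsilon$-solution for $\lambda$ with $\varepsilon=|\lambda-\lambda'|(s-l)$, by (1). So $V_\lambda(p)$ is continuous in the constant $\lambda$, and it takes every value in $[w(p),W(p)]$.

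(iii) The first claim follows from (ii) and Theorem 9. The second follows from (11) with $\lambda\equiv0$ and the comparison principle.

(iv) The function $v_{\max}$ is convex, so its distributional second derivative dominates its pointwise one. The latter equals $v_i''$ almost everywhere on $\{v_i=v_{\max}\}$. On this set, (3) and Lemma 4(i) give

$$Lv_i\ge v_{\max}/K\ge F(p,v_{\max})\qquad\text{for }p\in(c,b).$$

Outside $(c,b)$, $F(p,v_{\max})=0\le Lv_i$. Hence $v_{\max}-W$ is convex where it is positive, and so $v_{\max}\le W$. Theorem 9 shows that the bound is approached as $N\to\infty$. *Q.E.D.*

### 7.2. *Cutoffs*

Let $c_N^-$ and $c_N^+$ be the infimum and supremum of the cutoffs of all $N$-player equilibria. Write

$$\gamma=\gamma_1=\tfrac12\big(1+\sqrt{1+4/\theta}\,\big),\qquad z^\pm=z_1^\pm .$$

Fix $p_0\in(0,b)$ such that $W\le g/2$ on $[0,p_0]$. On this interval $LW=W$, and $W$ is bounded and positive for $p>0$. Hence $W=Az^+$ there, where $A=\lim_{p\downarrow0}W(p)/p^\gamma\in(0,\infty)$.

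**THEOREM 11:** *(i) The cutoff of the symmetric equilibrium is at least $c_\#$ for every $N\ge2$. Both it and $c_N^+$ converge to $c_\#$ as $N\to\infty$.*

*(ii) As $N\to\infty$,*

$$c_N^-\sim\left(\frac{(\gamma-1)(s-l)}{(2\gamma-1)\,A\,N}\right)^{1/\gamma}.$$

Part (i) corrects the assertion, made after Theorem 12 of BH and in its proof, that the symmetric cutoff tends to zero. The integral offered there as the limiting payoff diverges at $q=0$. The statement of their Theorem 12 is unaffected.

Part (ii) shows that a vanishing cutoff can nonetheless be obtained if players take turns. In the symmetric equilibrium, total experimentation dies out as the belief approaches the cutoff. In the equilibria behind part (ii), one player at a time works at full effort over most of the low beliefs. The rate $N^{-1/\gamma}$ remains slower than the rate $1/N$ of the team cutoff in Section 5.1 of BH.

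PROOF: (i) The symmetric payoff is at most $w$, so it vanishes on $[0,c_\#]$. If $p>c_\#$ and $N>C/w(p)$, then every equilibrium has $V(p)>0$, so that $c_N^+\le p$.

(ii) Consider an equilibrium with cutoff $c<p_0$. On $(c,p_0)$ we have $0<v_{\max}\le W\le g/2$, so Lemma 4(i) gives $K\le1$. By (6), $LV-V\ge g/N$ there. The Wronskian $(z^+)'z^--z^+(z^-)'$ equals $2\gamma-1$, and $V(c)=V'(c)=0$. Variation of constants therefore yields

$$NV(p_0)\ge I(c):=\int_c^{p_0}\frac{z^+(p_0)z^-(q)-z^-(p_0)z^+(q)}{2\gamma-1}\,\frac{g(q)}{a(q)}\,dq .\tag{12}$$

The integrand is positive, so $I$ is decreasing. Using $1/\theta=\gamma(\gamma-1)$ and $g(0)=s-l$, we find that

$$I(c)\sim z^+(p_0)\,\frac{(\gamma-1)(s-l)}{2\gamma-1}\,c^{-\gamma}\qquad\text{as }c\downarrow0 .\tag{13}$$

Now $V_{N,1}\le W$, by Theorems 7 and 10(iv), and $V_{N,1}(p_0)\to W(p_0)>0$. For large $N$, therefore, $c_{N,1}<p_0$ and $LV_{N,1}-V_{N,1}=g/N$ on $(c_{N,1},p_0)$. So (12) holds with equality for $V_{N,1}$ and $c_{N,1}$. Theorem 7 also gives $c_N^-\le c_{N,1}$. Combining these facts,

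$$NV_{N,1}(p_0)=I(c_{N,1})\le I(c_N^-)\le NW(p_0).$$

Hence $I(c_N^-)\sim NAz^+(p_0)$, and (13) gives the result. *Q.E.D.*

### 7.3. *Two Players*

With two players, the best average payoff can be found exactly.

**THEOREM 12:** *Let $N=2$. Every equilibrium has $V\le V_{2,1}$, and some equilibrium has $V=V_{2,1}$ on all of $[0,1]$.*

PROOF: Consider any equilibrium on $(c,b)$. Where only one player is active, $K\le1$ and $V/K\ge Q_1(p,V)$. Where both are active, summing (4) gives $2V\ge Kg$, and $K\le2$, so that $V/K\ge Q_2(p,V)$. Thus $LV\ge H_{2,1}(p,V)$ on $(c,b)$, and equality holds on $(b,1)$. The comparison principle gives $V\le V_{2,1}$.

Now let $c=c_{2,1}$, and let $q\in(c,b)$ be the belief at which $V_{2,1}=g/2$. The function $F_2(p,V_{2,1})$ equals $V_{2,1}$ on $(c,q)$ and $Q_2(p,V_{2,1})$ beyond $q$. By the theorem of Dvoretzky, Wald, and Wolfowitz, we can split $(c,q)$ into sets $E_1$ and $E_2$ on which $z^+g/a$ has equal integrals, and likewise $z^-g/a$.

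Let player $i$ alone experiment on $E_i$, at full effort. Let $v_i$ solve $Lv_i=v_i+\mathbf 1_{E_i}g$ with $v_i(c)=v_i'(c)=0$. Then $v_i$ is nonnegative and convex, and $v_1+v_2=2V_{2,1}\le g$ on $(c,q)$. So (3) and (4) hold there. By variation of constants, $v_1-v_2$ and its derivative vanish at $q$. Completing the profile with no experimentation below $c$, symmetric play on $(q,b)$ and full effort above $b$ gives the required equilibrium. *Q.E.D.*

## 8. CONCLUSION

In the discounted Brownian game, continuity of strategies is enough to select the symmetric equilibrium. With many players that equilibrium is, up to $C/N$, the worst on average. The gains from abandoning it are described by two differential inequalities, and they include an experimentation cutoff that vanishes as the number of players grows.

Three limitations should be noted. First, for a fixed $N\ge3$ we locate the best average payoff only to within $C/N$, and the same is true of the worst average payoff for every $N$. Secondly, we bound individual payoffs sharply from above, but we do not determine how badly a single player can fare. Thirdly, the uniqueness proof and the construction both use the fact that the belief is a one-dimensional diffusion. Whether the results extend to more states, or to payoffs with jumps, remains open.
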